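# Independent variables can become causes in sparsest representations of linear Gaussian models with hidden confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparsest mixed-graph representations of a Gaussian covariance whose error correlations come from actual hidden variables, and ask whether they ignore variables that are independent of all others. They need not. We construct a factor model whose generating representation is generically the unique sparsest one, although after a single independent variable is appended, every sparsest representation makes that variable a cause. In a second family of factor models, with $p$ observed variables and hidden causes with a large number $k$ of children, appending $8p$ independent variables lowers the minimum edge count from order $pk$ to order $p\log k$ on an open set of parameters. Almost all original variables then acquire a spurious parent. Among generic models with parentless hidden causes and a bow-free latent projection, this gain is optimal up to a factor of order $\log k$. In the same class, sparsest representations always recover the Markov class when hidden causes have at most three children, and can fail with four. Excluding bows removes these failures. For every linear Gaussian directed acyclic model with hidden variables and generic parameters, bow-free representations never join independent blocks, and if the latent projection is bow-free, the sparsest of them have its skeleton and its Markov class.

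## 1. Introduction

A data set often contains variables that have nothing to do with the system under study. A rule for selecting causal graphs should, at least with unlimited data, leave these variables isolated and return the same graph on the others as it would without them. We examine whether the rule of choosing the fewest edges meets this requirement.

A *representation* of a positive definite $p\times p$ matrix $\Sigma$ is a pair $\theta=(B,\Omega)$, with $B$ acyclic and $\Omega\succ0$, such that $\Sigma$ is the covariance of the solution of

$$X=B^TX+\epsilon,\qquad \epsilon\sim N(0,\Omega).\tag{1}$$

Its graph has an edge $u\to v$ when $B_{uv}\ne0$ and an edge $u\leftrightarrow v$ when $\Omega_{uv}\ne0$ and $u\neq v$. Its cost $c(\theta)$ is the total number of edges. A pair carrying both kinds of edge is a *bow*. Asiaee, Pal, O'Quinn and Long (2026) prove that, for a generic parameter of a bow-free graph, all representations of minimum cost are algebraically and Markov equivalent to that graph. Their theorem allows competitors with bows, and it implies that independent variables stay isolated.

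Genericity there refers to the entries of $\Omega$. Bidirected edges, however, stand for hidden causes, and a hidden cause with four children produces six error covariances from four loadings. A generic choice of causal coefficients can therefore give a nongeneric $\Omega$. The following example shows how an independent variable can exploit this.

**Example 1** (One hidden cause and one independent variable). Let $X_i=u_i\xi+\xi_i$ for $i=1,\dots,9$, where every $u_i\ne0$ and $\xi,\xi_1,\dots,\xi_9,Z$ are independent standard normal variables. We observe $X$ and $Z$. The generating graph has 36 bidirected edges, and $Z$ is isolated. Put $w_i=u_i$ for $i\le4$ and $w_i=-u_i$ for $i\ge5$, and write

$$X_i=w_iZ+\epsilon_i,\qquad \epsilon_i=X_i-w_iZ.$$

For $i\neq j$ we have $\operatorname{Cov}(\epsilon_i,\epsilon_j)=u_iu_j+w_iw_j$, which vanishes for the 20 pairs with $i\le4<j$. The new representation joins $Z$ to each $X_i$ by a bow, at a cost of 18 edges. It thus has 34 edges, and it declares $Z$ a cause of every $X_i$.

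The example does not yet say anything about sparsest representations, because a lone one-factor model has still cheaper representations that do not use $Z$. The main work of this paper is to construct models in which all such alternatives can be excluded.

### 1.1. Related work

The identification theorem of Asiaee et al. (2026) and the bow-free search of Nowzohour et al. (2017) both rest on genericity within a mixed graph model. Bhattacharya et al. (2021) assume faithfulness to an arid graph, a special kind of bow-free graph. Bernstein et al. (2020) select a sparsest maximal ancestral graph from conditional independences alone. Their result applies to hidden-variable models, but the selected graph can join variables that have neither a direct effect nor a hidden common cause.

Other methods search over graphs with explicit hidden vertices. Dong et al. (2026) compare such graphs by model dimension. Khorasani et al. (2026) count edges and hidden vertices, and identify the generating model under a minimality assumption that they show can fail. For a known graph, Barber et al. (2022) use the low-rank structure of $\Omega$ to identify causal effects. We study what that structure does to selection among mixed graphs. We know of no earlier result on appending independent variables in this setting, and we credit the tools that we use where they appear.

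### 1.2. Our contributions

First, one independent variable can destroy identification. For generic parameters of a suitable factor model, the generating representation is the unique sparsest one before the variable is appended, and afterwards every sparsest representation gives the new variable a child (Theorem 2).

Second, the effect can be large. For a family of factor models and an explicit box of parameters, we determine the minimum cost with and without independent variables up to constant factors (Theorem 3). The ratio has order $k/\log k$ when hidden causes have $k$ children. It cannot exceed $k/2$ in a generic model with a bow-free projection and parentless hidden causes of at most $k$ children (Proposition 5). In another family it is at least of order $p^{1/2}/\log^3p$ (Corollary 4).

Third, we give two conditions under which a generic hidden-variable model with a bow-free projection is identified up to Markov equivalence. One is that its hidden causes are parentless and have at most three children, and this number is sharp (Theorem 6). The other is that the competitors are bow-free, and it needs no further restriction on the hidden variables (Theorem 7).

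### 1.3. Organization

Section 2 sets up hidden-variable models and states the problem. Section 3 treats independent variables, Section 4 gives the conditions for identification and their consequences for estimation, and Section 5 lists open questions. All proofs are in the Supplementary Material that follows the references.

## 2. Background and problem formulation

### 2.1. Hidden variables and latent projections

A *hidden-variable model* is a directed acyclic graph on the observed vertices $1,\dots,p$ and finitely many hidden vertices. Each variable is a linear function of its parents plus an independent centered Gaussian disturbance. Hidden disturbances have variance one, which loses no generality. The parameter $\eta$ lists the edge coefficients and the $p$ *private variances* of the observed disturbances. We write $\Sigma^*=\Psi(\eta)$ for the observed covariance.

Substituting out the hidden variables gives the *generating representation* $\theta^*=(B^*,\Omega^*)$ of $\Sigma^*$. Call a directed path *hidden* if all its interior vertices are hidden. The *latent projection* $G^*$ (Verma and Pearl, 1990) contains $u\to v$ if there is a hidden path from $u$ to $v$. It contains $u\leftrightarrow v$ if some hidden vertex has hidden paths to both. The graph of $\theta^*$ is contained in $G^*$.

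In a *source model*, the hidden vertices have no parents, and

$$\Omega^*=D+UU^T,$$

where $D$ is the diagonal matrix of private variances and the columns of $U$ hold the loadings of the hidden causes. The *width* is the largest number of children of a hidden cause. A *factor model* is a source model with no edges between observed vertices, so that $\theta^*=(0,\Sigma^*)$.

**Definition 1** (Generic parameter). The parameter $\eta$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

Almost every $\eta$ is generic, and then the graph of $\theta^*$ equals $G^*$. For a fixed number of variables, the properties of representations that we study are semialgebraic over $\mathbb Q$. Such a property holds at all generic parameters exactly when it holds outside the zero set of a nonzero polynomial, which is the convention of Asiaee et al. (2026).

### 2.2. Equivalence and the minimum edge count

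We write $e(H)$ for the number of edges of an acyclic mixed graph $H$, and $\mathcal M_H$ for the set of covariances with a representation supported in $H$. The *skeleton* of $H$ is its set of adjacent pairs. Two graphs are *algebraically equivalent* if their models satisfy the same polynomial equations.

An interior position of a walk is a *collider* if both incident edges have arrowheads there, and a *trek* is a walk without colliders. A walk between distinct vertices $x,y\notin S$ is *open given $S$* if its colliders are exactly its positions in $S$. The vertices are m-separated given $S$ when no such walk exists (see Koster, 2002, for this form of the criterion). Graphs with the same m-separations are *Markov equivalent*.

Let $e_{\min}(\Sigma)$ be the least cost of a representation of $\Sigma$. Appending $q$ independent standard normal variables, which we call *noise variables*, replaces $\Sigma$ by the block diagonal matrix $\Sigma\oplus I_q$. Their variances are immaterial because rescaling does not change the graph of a representation. Clearly $e_{\min}(\Sigma\oplus I_q)\le e_{\min}(\Sigma)$.

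**Problem.** For a hidden-variable model with a generic parameter, decide whether

$$e_{\min}(\Sigma^*\oplus I_q)=e_{\min}(\Sigma^*).$$

If not, determine how large the difference can be, and find conditions under which sparsest representations remain Markov equivalent to $G^*$.

## 3. Sparsity gained from independent variables

### 3.1. Cancelling hidden causes

Making noise variables parents, with coefficient matrix $W$, adds $WW^T$ to the error covariance of the original variables. A noise variable joined to its children by bows therefore acts like a hidden variable of negative variance, a device that Rindskopf (1984) calls an imaginary variable. Enough of them can cancel every correlation created by the real hidden causes.

**Lemma 1.** *Consider a source model whose hidden causes $h$ have $k_h\geq1$ children, with any parameter. If $q\ge\sum_h(k_h-1)$, then $\Sigma^*\oplus I_q$ has a representation in which the errors of the original variables are uncorrelated. Besides the directed edges of $\theta^*$, it has at most $2\sum_hk_h\lceil\log_2k_h\rceil$ edges.*

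The construction repeats the split of Example 1 inside each half, which produces the Haar basis. That basis is a standard example of a sparse orthogonal matrix with a full row (Cheon and Shader, 2000). Section S1 gives the details.

### 3.2. One independent variable

**Theorem 2** (One variable destroys identification). *For every $k\ge9$ there is a factor model, with one hidden cause of $k$ children and all others of two children, whose generic parameters have the following properties.*

*(i) The generating representation is the unique sparsest representation of $\Sigma^*$.*

*(ii) With one noise variable,*

$$e_{\min}(\Sigma^*\oplus I_1)\le e(G^*)-\lfloor k^2/4\rfloor+2k<e(G^*).$$

*(iii) The noise variable has a child in every representation of $\Sigma^*\oplus I_1$ with fewer than $e(G^*)$ edges.*

Thus the edge count returns exactly the right graph until the irrelevant variable is recorded, and afterwards none of its minimizers lies in the right Markov class.

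The difficult part is (i). We surround the large hidden cause with many two-child causes, so that every variable has many neighbors while the covariance falls short of being generic for $G^*$ by at most $\binom k2$ dimensions. Any representation with at most $e(G^*)$ edges can then rely on only boundedly many independent cancellations. Positive definiteness turns this into a bound on the number of variables that each error affects. The first vertex that has a child would then be correlated with too few variables, so there are no directed edges. Section S2 gives the proof.

### 3.3. Many independent variables

The next result holds throughout a box of parameters, without a genericity assumption.

**Theorem 3** (Size of the gain). *There are absolute constants $c_0,C_0,k_0>0$ such that, for each integer $k\ge k_0$, there is a factor model on $p=1536k^3$ observed variables, each with eight hidden parents, whose hidden causes have $k$ children and which has the following properties. Let all loadings have magnitude in $[1,2]$, let all private variances lie in $(0,\nu]$ with $\nu\le1$, and let $q\ge8p$.*

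*(i) Without noise variables,*

$$c_0\,p\min\{k,(k/\nu)^{1/2}\}\le e_{\min}(\Sigma^*)\le4pk.$$

*(ii) With noise variables,*

$$c_0\,p\log k\le e_{\min}(\Sigma^*\oplus I_q)\le16p\lceil\log_2k\rceil.$$

*(iii) In every representation of $\Sigma^*\oplus I_q$ with at most $16p\lceil\log_2k\rceil$ edges, the fraction of original variables that have no noise variable as a parent is at most $C_0(k^{-1}\log^2k)^{1/3}$.*

For $\nu=1/k$, the minimum cost falls from order $pk$ to order $p\log k$. Even for $\nu=1$ it falls by an unbounded factor. In both cases the sparsest representations assign a false cause to almost every original variable.

We place the loadings on an expander graph, so that no short linear combination of the original variables is nearly free of hidden causes. Since there are only $8p/k$ hidden causes, few such combinations can be pairwise uncorrelated, which gives (i) and (iii). The lower bound in (ii) adapts the covering argument of Hansel (1964). Section S3 proves the theorem and, with a denser expander, the following corollary.

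**Corollary 4.** *For infinitely many $p$, there are a factor model on $p$ observed variables, a number $q=O(p\log p)$ and a nonempty open set of parameters on which*

$$e_{\min}(\Sigma^*)\ge c_1p^{3/2}/\log p,\qquad e_{\min}(\Sigma^*\oplus I_q)\le C_1p\log^2p,$$

*where $c_1,C_1>0$ are absolute constants.*

A dimension count, given in Section S4, shows that the dependence on $k$ in Theorem 3 is nearly the worst possible.

**Proposition 5.** *For a source model of width at most $k$, where $k\ge2$, with a bow-free projection and a generic parameter, every $q\ge0$ satisfies*

$$e_{\min}(\Sigma^*\oplus I_q)\ge\frac2k\,e(G^*)\ge\frac2k\,e_{\min}(\Sigma^*).$$

**Remark 1** (Other edge weights). Give directed and bidirected edges any fixed positive weights, and add any fixed nonnegative charge for each bow. By Lemma 1, the minimizers of this cost in the models of Theorem 3 still have $O(p\log k)$ edges. By (3) below, the bound on the fraction in part (iii) holds for them with a different constant. Fixed weights therefore do not remove the effect.

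## 4. Conditions for identification

The representations of Section 3 use large hidden causes and bows. We show that excluding either one restores identification when the projection is bow-free.

### 4.1. Small hidden causes

**Theorem 6** (Three children and four). *(i) Consider a source model of width at most three with a bow-free projection and a generic parameter. For every $q\ge0$, we have $e_{\min}(\Sigma^*\oplus I_q)=e(G^*)$, and the graph of every sparsest representation is algebraically and Markov equivalent to $G^*$ with $q$ isolated vertices added.*

*(ii) There is a factor model of width four on eight observed variables such that, whenever its loadings are nonzero, no sparsest representation of $\Sigma^*$ has a graph Markov equivalent to $G^*$.*

Part (i) reduces to the theorem of Asiaee et al. (2026), because three loadings determine three covariances without any equation between them. Part (ii) needs no noise variables. Its projection consists of two bidirected four-cliques joined by a perfect matching. This graph has 16 edges and is alone in its Markov class, but the covariance has a representation with 15 edges (Section S5). The model of that representation has dimension at most 23, against 24 for $G^*$, so choosing among mixed graphs by dimension fails here too.

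### 4.2. Bow-free competitors

We now allow arbitrary hidden-variable models, including hidden variables with parents, and restrict the competitors.

**Theorem 7** (Identification without bows). *Consider any hidden-variable model with a generic parameter.*

*(i) Each bow-free graph supports at most one representation of $\Sigma^*$. The skeleton of every bow-free representation contains that of $G^*$.*

*(ii) If the observed variables split into two independent blocks, no bow-free representation has an edge between the blocks. In particular, the minimum bow-free cost is additive over the blocks.*

*(iii) If $G^*$ is bow-free, then $\theta^*$ is a sparsest bow-free representation. The graph of every sparsest bow-free representation has the skeleton of $G^*$ and is Markov equivalent to $G^*$.*

The dimension argument of Asiaee et al. (2026) does not apply, because the hidden-variable model can have much smaller dimension than $\mathcal M_{G^*}$. We work near the identity matrix, where bow-free parametrizations are regular (Drton, Foygel and Sullivant, 2011). Van Ommen (2024) also uses the identity matrix to compare bow-free models.

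For (iii), we expand a partial covariance over the open walks of a competitor and scale the causal coefficients vertex by vertex. The sign of a shortest walk is then determined by its monomial in the scaling variables, so the leading terms cannot cancel. Draisma, Sullivant and Talaska (2013) give related cancellation-free expansions when the entries of $\Omega$ are unconstrained. Section S6 gives the proof.

### 4.3. Penalized estimation

Fix the number of variables, and let $S_n$ be the sample covariance of $n$ independent Gaussian observations. Write $\ell_{S}(\Sigma)=\frac12\log\det\Sigma+\frac12\operatorname{tr}(\Sigma^{-1}S)$, and suppose that $\lambda_n\to0$ and $n\lambda_n\to\infty$.

Asiaee et al. (2026) minimize $\ell_{S_n}$ plus a saturated penalty with height $\lambda_n$ and threshold $\delta_n\to0$. Their domain $\mathcal K$ contains $\theta^*$, bounds the coefficients and confines the eigenvalues of $\Omega$ to a compact positive interval. Their Theorem 9(ii) states that, with probability tending to one, a global minimizer thresholded at a fixed positive multiple of $\delta_n$ has the graph of a representation that is sparsest within $\mathcal K$. It requires no genericity.

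**Corollary 8.** *(i) Under the hypotheses of Theorem 2, Theorem 3 or Theorem 6(ii), with the noise variables included in the first two cases, suppose that $\mathcal K$ also contains the cheaper representation constructed in the proof. Take $k$ sufficiently large in Theorem 3. Then the thresholded estimator selects a graph outside the generating Markov class with probability tending to one.*

*(ii) For a hidden-variable model with a bow-free projection and a generic parameter, let $\widehat H_n$ minimize*

$$\inf_{\Sigma\in\mathcal M_H}\ell_{S_n}(\Sigma)+\lambda_ne(H)$$

*over bow-free graphs. With probability tending to one, $\widehat H_n$ has the skeleton of $G^*$ and is Markov equivalent to it.*

## 5. Discussion

When the entries of $\Omega$ are generic, admitting competitors with bows does no harm to identification. When they are produced by hidden causes with four or more children, a competitor can use bows to trade true independences for fewer edges, and with larger hidden causes it can draw on variables outside the system. If the latent projection is believed to be bow-free, this is a reason to keep the search bow-free as well.

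*Size of the examples.* The example of Theorem 6(ii) is small. The models of Theorem 2 are very large because the proof uses a Ramsey bound, and we have not optimized the constants of Theorem 3. Among generic source models with bow-free projections, the least width at which noise variables can lower the cost lies between four and nine.

*The largest gain.* A factor of order $\log k$ separates Theorem 3 from Proposition 5. We do not know whether the gain can be nearly linear in $p$.

*Finer equivalence.* Theorem 7(iii) gives the skeleton and the Markov class. We have not proved algebraic equivalence there, nor Markov equivalence when the projection has bows.

## Supplementary Material

We use throughout that every acyclic $B$ gives a representation of $\Sigma$, with errors $\epsilon=(I-B)^TX$ and $\Omega=(I-B)^T\Sigma(I-B)\succ0$. Vertices joined by a bidirected edge are *siblings*. Transcendence degrees are over $\mathbb Q$.

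### S1. Proof of Lemma 1

Take a binary tree with $k$ leaves, $k-1$ internal nodes and depth $\lceil\log_2k\rceil$. To an internal node whose two subtrees have leaf sets $A$ and $A'$, assign the vector $\mathbf 1_A/|A|-\mathbf 1_{A'}/|A'|$, rescaled to length $\sqrt k$. These vectors are orthogonal to one another and to $\mathbf 1$. The matrix $Q_k$ with these columns therefore satisfies $Q_kQ_k^T=kI-\mathbf 1\mathbf 1^T$, and each row has at most $\lceil\log_2k\rceil$ nonzero entries.

For a hidden cause $h$ with loading vector $u_h$, place $Q_{k_h}$ in the rows of its children, put zeros in the other rows, and multiply on the left by $\operatorname{diag}(u_h)$. The result $W_h$ satisfies

$$u_hu_h^T+W_hW_h^T=k_h\operatorname{diag}(u_h)^2.$$

Let $W$ consist of all the $W_h$ side by side, padded with zero columns, and let $Z$ be the vector of noise variables. Take $Z$ as its own error vector and $(I-B^*)^TX-WZ$ as the errors of the original variables. The latter have the diagonal covariance $D+UU^T+WW^T$, and their covariance with $Z$ is $-W$. Each nonzero entry of $W$ contributes one directed and one bidirected edge. The graph is acyclic because noise variables have no parents. ∎

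### S2. Proof of Theorem 2

**Lemma S1.** *For integers $s\ge1$ and $b\ge2$ there is a number $\Delta$ with the following property. Let $\Sigma\succ0$, let $G$ be the graph of its nonzero off-diagonal entries, and let $N[u]$ consist of $u$ and its neighbors in $G$. Suppose that*

*(a) $|N[u]\cap N[v]|\le b$ for all $u\ne v$;*

*(b) $|N[u]|>\Delta$ for all $u$;*

*(c) the entries of $\Sigma$ generate a field of transcendence degree at least $p+e(G)-s$.*

*Then $(0,\Sigma)$ is the only representation of $\Sigma$ with at most $e(G)$ edges.*

*Proof.* Let $\theta=(B,\Omega)$ be such a representation, and fix a topological order of $B$. Put $P=(I-B)^{-1}$ and let $r_u$ be its $u$th row, written as a column. Then

$$X_v=\sum_uP_{uv}\epsilon_u,\qquad \Sigma=\sum_{u,w}\Omega_{uw}r_ur_w^T.$$

For vectors $y,y'$, let $y\circ y'$ list the entries of $yy'^T+y'y^T$ at the pairs of distinct vertices that are nonadjacent in $G$. Let $\mathcal L$ be the span of the $r_u\circ r_w$ with $\Omega_{uw}\ne0$, including those with $u=w$.

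*Step 1: $\dim\mathcal L\le s$.* The nonzero entries of $\Omega$ satisfy $\sum_{u,w}\Omega_{uw}\,r_u\circ r_w=0$. This is a linear system of rank $\dim\mathcal L$ with coefficients in $\mathbb Q(B)$. Hence $\mathbb Q(B,\Omega)$ has transcendence degree at most $p+c(\theta)-\dim\mathcal L$. It contains the entries of $\Sigma$, so (c) gives the claim.

*Step 2: at most $s$ vertices $u$ have $\operatorname{supp}r_u\not\subseteq N[u]$.* For each such $u$, choose $x_u\in\operatorname{supp}r_u\setminus N[u]$. At the pair $\{u,x_u\}$, the vector $r_u\circ r_u$ is nonzero, while $r_w\circ r_w$ is zero for every $w$ later than $u$, because $P_{wu}=0$. These elements $r_u\circ r_u$ of $\mathcal L$ are therefore linearly independent.

*Step 3: every $r_u$ has at most $R$ nonzero entries, where $R$ depends only on $s$ and $b$.* Let $J\subseteq\operatorname{supp}r_u$ be a set of at least two pairwise nonadjacent vertices. By Step 1, there is a set $F$ of at most $s$ pairs within $J$ such that any element of $\mathcal L$ vanishing on $F$ vanishes on all pairs within $J$. Let $J'$ consist of the vertices of $J$ that lie in no pair of $F$, and put

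$$K=\{a:|\operatorname{supp}r_a\cap J|\ge2\}.$$

For $a\in K$, the vector $r_a\circ r_a$ is nonzero on a pair within $J$, so $\operatorname{supp}r_a$ contains a pair $\{x,y\}\in F$. Either $a$ is one of the vertices of Step 2, or $a\in N[x]\cap N[y]$. Thus $|K|\le s+sb$.

Let $v\in J'$, let $w$ satisfy $\operatorname{supp}r_w\cap J=\{v\}$, and let $\Omega_{aw}\ne0$. Then $r_a\circ r_w$ vanishes on $F$, and hence on every pair $\{x,v\}$ with $x\in J\setminus\{v\}$. Its value there is $P_{ax}P_{wv}$, so $\operatorname{supp}r_a\cap J\subseteq\{v\}$. Consequently $\epsilon_w$ is uncorrelated with $\epsilon_a$ for every $a\in K$, and with $X_x$ for every $x\in J\setminus\{v\}$.

For $v\in J'$ put $Y_v=\sum_{a\in K}P_{av}\epsilon_a$. The difference $X_v-Y_v$ is a combination of errors $\epsilon_w$ of the kind just considered. For distinct $v,v'\in J'$ it follows that

$$\operatorname{Cov}(Y_v,Y_{v'})=\operatorname{Cov}(X_v,X_{v'})=0.$$

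Each $Y_v$ is nonzero, since $u\in K$, $P_{uv}\ne0$ and $\Omega\succ0$. The $Y_v$ lie in a space of dimension $|K|$, so $|J'|\le|K|$ and $|J|\le s(b+3)$. By (a), $G$ has no clique with more than $b$ vertices. Ramsey's theorem now bounds $|\operatorname{supp}r_u|$.

*Step 4: $B=0$.* Suppose not. Let $u$ be the first vertex that has a child, and let $v$ be its first child. Then $u$ has no parents and $P_{uv}=B_{uv}\ne0$. If $r_u\circ y=0$, then

$$y_x=-y_uP_{ux}\quad(x\notin N[u]),\qquad P_{uv}y_x=-y_vP_{ux}\quad(x\notin N[v]).$$

Thus $y$ is determined by $y_u$, $y_v$ and its entries on $N[u]\cap N[v]$, and the kernel of $y\mapsto r_u\circ y$ has dimension at most $b+2$. This map sends the linearly independent vectors $r_w$ with $\Omega_{uw}\ne0$ into $\mathcal L$, so there are at most $s+b+2$ such $w$.

Since $X_u=\epsilon_u$, the $u$th column of $\Sigma$ is $\sum_w\Omega_{uw}r_w$. Hence $|N[u]|\le(s+b+2)R$, which contradicts (b) when $\Delta=(s+b+2)R$. ∎

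*Proof of Theorem 2.* Let $G^*$ have vertex set $\{1,\dots,k\}^N$, with a bidirected edge between vertices that differ in exactly one coordinate. Choose one line, that is, $k$ vertices agreeing in all coordinates but one, and give them a common hidden cause. Give each edge of $G^*$ not contained in that line its own hidden cause with two children.

For a generic parameter, $G^*$ is the graph of nonzero off-diagonal entries of $\Sigma^*$. For adjacent vertices, $N[u]\cap N[v]$ is their common line, and for nonadjacent vertices it has at most two elements. So (a) holds with $b=k$. The entries on edges not contained in the chosen line are products of disjoint pairs of loadings, and each diagonal entry contains its own private variance. These entries are algebraically independent, so (c) holds with $s=\binom k2$. Finally, $|N[u]|=1+N(k-1)$ exceeds $\Delta$ for large $N$. Lemma S1 gives (i).

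For (ii), split the chosen line into parts of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ and proceed as in Example 1. This removes the $\lfloor k^2/4\rfloor$ edges between the parts, adds $k$ bows and changes no other edge.

For (iii), if the noise variable has no child, deleting it leaves a representation of $\Sigma^*$. By (i), that representation has at least $e(G^*)$ edges. ∎

### S3. Proofs of Theorem 3 and Corollary 4

Let $k\ge2$, $d\ge4$ and $m\ge k$ be integers with

$$6m(16k/m)^{d/4}\le1,\tag{2}$$

and put $p=mk$. The following lemma is a standard expander construction, combined with the norm estimate of Berinde et al. (2008) adapted to unequal loadings.

**Lemma S2.** *There is a factor model with $dm$ hidden causes, each with $k$ children, in which every observed variable has $d$ hidden parents and the following holds. If all loadings have magnitude in $[1,2]$ and $a\in\mathbb R^p$ has at most $s$ nonzero entries, where $1\le s\le k$, then*

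$$\|U^Ta\|_2^2\ge\frac{d}{16s}\|a\|_2^2.$$

*Proof.* Take $d$ independent uniform partitions of the observed variables into $m$ blocks of size $k$, and give each block a hidden cause. Fix a set of $s\le k$ variables. In each partition, reveal their blocks one at a time, and record a *repeat* when a block has already been hit.

After $j<s$ variables have been placed, the conditional probability of a repeat is at most $(jk-j)/(p-j)\le j/m\le s/m$. More than $ds/4$ repeats therefore occur with probability at most

$$2^{ds}(s/m)^{ds/4}=(16s/m)^{ds/4}.$$

The probability that this happens for some set is at most

$$\sum_{s=1}^k\Big\{\frac{3p}s\Big(\frac{16s}m\Big)^{d/4}\Big\}^s\le\sum_{s=1}^k2^{-s}<1.$$

Here we used that the expression in braces is nondecreasing in $s$ and is at most $1/2$ at $s=k$, by (2). Fix partitions for which every set of $s\le k$ variables has at most $ds/4$ repeats. The number of repeats does not depend on the order in which the set is revealed.

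Order the support of $a$ by decreasing magnitude, and let $n_v$ be the number of repeats at $v$. The first $j$ variables have at most $dj/4$ repeats in total, so summation by parts gives $\sum_vn_v|a_v|\le d\|a\|_1/4$. In each coordinate of $U^Ta$, the first term has loading at least one in magnitude, and each later term has loading at most two. Hence

$$\|U^Ta\|_1\ge\sum_v(d-n_v)|a_v|-2\sum_vn_v|a_v|\ge\frac d4\|a\|_1.$$

Since $U^Ta$ has at most $ds$ nonzero entries, the Cauchy–Schwarz inequality and $\|a\|_1\ge\|a\|_2$ finish the proof. ∎

**Lemma S3.** *In the model of Lemma S2, let the loadings have magnitude in $[1,2]$ and the private variances lie in $(0,\nu]$. Let $\theta$ represent $\Sigma^*\oplus I_q$ for some $q\ge0$. Put $L=c(\theta)/p$, and let $f$ be the fraction of original variables with no noise parent. Then*

$$f\le\frac Lk+\Big[\frac{\{d+16\nu(1+L)\}(1+2L)}k\Big]^{1/3},\tag{3}$$

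$$1+L\ge\frac1{d+1}\log_2\frac k{d+1}.\tag{4}$$

*Proof.* For an original variable $v$, let $s_v$ be one plus its number of parents in $\theta$, and let $t_v$ be its number of siblings. Expand each error in the orthonormal system formed by the hidden causes, the standardized private disturbances and the noise variables.

*Proof of (3).* Let $T$ be the set of original variables with no noise parent and with $s_v\le k$. At most $c(\theta)/k$ variables have $s_v>k$, so $f\le L/k+|T|/p$.

For $v\in T$, we have $\epsilon_v=a^TX$ for a nonzero $a$ with $s_v$ nonzero entries. By Lemma S2, the share of its variance carried by the hidden causes is

$$\rho_v=\frac{\|U^Ta\|_2^2}{\|U^Ta\|_2^2+a^TDa}\ge\frac d{d+16\nu s_v}.$$

Over any set of pairwise uncorrelated errors, the $\rho_v$ sum to at most $dm$, by Bessel's inequality applied to each hidden cause.

As in the proof of the Caro–Wei bound, order $T$ at random and keep each vertex that precedes all its siblings in $T$. The kept errors are pairwise uncorrelated, and $v$ is kept with probability at least $1/(1+t_v)$. Taking expectations gives

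$$\sum_{v\in T}\frac1{(d+16\nu s_v)(1+t_v)}\le m=\frac pk.$$

By Hölder's inequality,

$$|T|^3\le\frac pk\sum_{v\in T}(d+16\nu s_v)\sum_{v\in T}(1+t_v)\le\frac{p^3}k\{d+16\nu(1+L)\}(1+2L).$$

This proves (3).

*Proof of (4).* The error $\epsilon_v$ of an original variable has at most $(d+1)s_v$ nonzero coordinates in the orthonormal system. If $s_v\le k$, apply Lemma S2 to its coefficients on the original variables, which include the coefficient one on $X_v$. It shows that $\epsilon_v$ has a nonzero coordinate on some hidden cause. Assign $v$ to one such cause, and change the sign of $\epsilon_v$ if necessary so that this coordinate is positive.

Give every member of the orthonormal system an independent uniform sign. Keep $v$ if all nonzero coordinates of $\epsilon_v$ have the chosen signs, which happens with probability at least $2^{-(d+1)s_v}$. Two kept errors assigned to the same hidden cause have a positive inner product, so their vertices are siblings. The sum of $1/(1+t_v)$ over the kept vertices assigned to one cause is therefore at most one.

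Take expectations, sum over the $dm$ causes and use $1+t_v\le2^{t_v}$. Each variable with $s_v>k$ has $2^{-(d+1)s_v-t_v}\le1/k$, so

$$\frac1p\sum_{v=1}^p2^{-(d+1)s_v-t_v}\le\frac{d+1}k.$$

By Jensen's inequality, the mean of $(d+1)s_v+t_v$ is at least $\log_2\{k/(d+1)\}$. This mean is at most $(d+1)(1+L)$, which proves (4). ∎

*Proof of Theorem 3.* Take $d=8$ and $m=1536k^2$, which satisfy (2). The generating representation has at most $dm\binom k2\le4pk$ edges.

For $q=0$ we have $f=1$, so (3) implies that either $L\ge k/2$ or

$$\{8+16\nu(1+L)\}(1+2L)\ge k/8.$$

In the second case, $24(1+2L)\ge k/8$ if $\nu(1+L)\le1$, and $48\nu(1+L)^2\ge k/8$ otherwise. This proves (i) for large $k$.

Part (ii) follows from (4) and Lemma 1, which uses $dm(k-1)<8p$ noise variables. Part (iii) is (3) with $\nu\le1$ and $L\le16\lceil\log_2k\rceil$. ∎

*Proof of Corollary 4.* Take $m=32k$ and $d=4\lceil\log_2(192k)\rceil$, so that (2) holds and $p=32k^2$. Let the loadings lie in $(1,2)$ and the private variances in $(0,1/k)$.

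Without noise variables, (3) gives either $L\ge k/2$ or $(d+16)(1+2L)\ge k/8$. For large $k$, $L$ is thus at least a constant times $k/\log k$. With $q=dp$ noise variables, Lemma 1 gives a representation with at most $2dp\lceil\log_2k\rceil$ edges. ∎

### S4. Bow-free inversion and proof of Proposition 5

We recall the recursive identification of bow-free graphs (Brito and Pearl, 2002; see also van Ommen, 2024). Let $H$ be bow-free, let $\mathbf e_v$ be the standard basis vectors, and put

$$a_v=\mathbf e_v-\sum_{w\in\operatorname{pa}_H(v)}B_{wv}\mathbf e_w.$$

Because $u\to v$ excludes $u\leftrightarrow v$, every representation of $\Sigma$ supported in $H$ satisfies

$$a_u^T\Sigma a_v=0\qquad(u\in\operatorname{pa}_H(v)).\tag{5}$$

In a topological order, (5) is a square linear system for the $v$th column of $B$, with matrix $(a_u^T\Sigma\mathbf e_w)_{u,w\in\operatorname{pa}_H(v)}$.

Let $\mathcal U_H$ be the Zariski open set on which these systems are successively nonsingular. Let $B^H(\Sigma)$ be the solution, and put $\Omega^H(\Sigma)=(I-B^H)^T\Sigma(I-B^H)$. Both are rational over $\mathbb Q$ and regular on $\mathcal U_H$. A positive definite $\Sigma\in\mathcal U_H$ has at most one representation supported in $H$, namely $(B^H(\Sigma),\Omega^H(\Sigma))$, and

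$$\Sigma\in\mathcal M_H\iff\Omega^H_{xy}(\Sigma)=0\text{ for all distinct nonadjacent }x,y.\tag{6}$$

At $\Sigma=I$, every system matrix is an identity matrix. So $I\in\mathcal U_H$, with $B^H(I)=0$ and $\Omega^H(I)=I$.

**Lemma S4.** *For a hidden-variable model with a generic parameter, $\Sigma^*\in\mathcal U_H$ for every bow-free $H$. If also $\Sigma^*\in\mathcal M_H$, then $\mathcal M_H$ contains every covariance of the hidden-variable model that lies in $\mathcal U_H$.*

*Proof.* The map $\Psi$ is polynomial over $\mathbb Q$ and takes the value $I$. The successive determinants, composed with $\Psi$, are therefore nonzero rational functions over $\mathbb Q$, and they do not vanish at a generic parameter. If $\Omega^H_{xy}\circ\Psi$ vanishes at a generic parameter, it vanishes identically. Now use (6). ∎

*Proof of Proposition 5.* Treat the noise variables as isolated observed vertices, rescaled so that the enlarged parameter is generic. It then suffices to consider $q=0$.

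For every representation $\theta$, the field $\mathbb Q(\Sigma^*)$ has transcendence degree at most $p+c(\theta)$. By Lemma S4 with $H=G^*$, this field equals $\mathbb Q(B^*,\Omega^*)$. Its transcendence degree is therefore $p+e_\to+\dim\mathcal W$. Here $e_\to$ and $e_\leftrightarrow$ count the two kinds of edge in $G^*$, and $\mathcal W$ is the Zariski closure of the set of off-diagonal parts of $UU^T$.

Assign each bidirected edge to one hidden cause that produces it. The set $E_h$ assigned to $h$ lies on at most $k$ vertices, so some vertex $v_h$ meets at least $2|E_h|/k$ of its edges. Choose arbitrary values $x_{v_hw}$ for those edges. Give $v_h$ the loading $1/\tau$, give each such $w$ the loading $\tau x_{v_hw}$, and set the other loadings of $h$ to zero.

As $\tau\to0$, the off-diagonal part of $UU^T$ tends to the chosen values on these edges and to zero elsewhere. Hence $\mathcal W$ contains a linear space of dimension at least $2e_\leftrightarrow/k$, and

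$$c(\theta)\ge e_\to+2e_\leftrightarrow/k\ge2e(G^*)/k.$$

The second inequality of the proposition holds because $\theta^*$ is a representation. ∎

### S5. Proof of Theorem 6

*(i)* As in Section S4, we may take $q=0$. Theorem 3 of Asiaee et al. (2026) states, in the language of Definition 1, the following. If $G^*$ is bow-free and the $p+e(G^*)$ free coordinates of $\theta^*$ are algebraically independent, then every representation with at most $e(G^*)$ edges has exactly that many, and its graph is algebraically and Markov equivalent to $G^*$.

It therefore suffices to show that the map from $\eta$ to these coordinates has a surjective derivative somewhere. The observed coefficients and the private variances give all directions in $B^*$ and in the diagonal of $\Omega^*$. The map $(u_1,u_2)\mapsto u_1u_2$ has nonzero derivative at nonzero loadings. The map

$$(u_1,u_2,u_3)\mapsto(u_1u_2,u_1u_3,u_2u_3)$$

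has Jacobian determinant $-2u_1u_2u_3$. Each hidden cause thus gives all off-diagonal directions among its children, and together they give all bidirected edges.

*(ii)* Let the observed variables be $A_1,\dots,A_4$ and $C_1,\dots,C_4$. One hidden cause has loadings $u_i$ on the $A_i$, and another has loadings $w_i$ on the $C_i$. Each pair $A_i,C_i$ has a further hidden cause. The projection $G^*$ has $6+6+4=16$ bidirected edges.

We first show that $G^*$ is alone in its Markov class. If $H$ is Markov equivalent to $G^*$, two distinct vertices are joined by a trek in $H$ exactly when they are adjacent in $G^*$. Suppose that $x\to y$ in $H$. Then $x$ and $y$ are adjacent in $G^*$, and $x$ has a neighbor $z\ne y$ in $G^*$ that is not adjacent to $y$. Indeed, take the matching partner of $x$ if $y$ lies in the clique of $x$, and any other member of that clique otherwise. A trek from $z$ to $x$ followed by $x\to y$ is a trek from $z$ to $y$, a contradiction. So $H$ has no directed edges, and $H=G^*$.

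We now remove a hidden cause by subtracting a multiple of another of its children, as in Bollen (1996). Take

$$\epsilon_{A_1}=A_1-\frac{u_1}{u_2}A_2,\qquad \epsilon_{C_2}=C_2-\frac{w_2}{w_1}C_1,$$

and let every other variable be its own error. Both new errors are uncorrelated with $A_3,A_4,C_3,C_4$. This removes the four edges

$$A_1\leftrightarrow A_3,\quad A_1\leftrightarrow A_4,\quad C_2\leftrightarrow C_3,\quad C_2\leftrightarrow C_4.$$

It adds $A_2\to A_1$, $C_1\to C_2$ and at most one bidirected edge, $A_1\leftrightarrow C_2$. Hence $e_{\min}(\Sigma^*)\le15$, and no representation with fewer than 16 edges has a graph Markov equivalent to $G^*$. ∎

### S6. Proof of Theorem 7

*A family of covariances near the identity.* For small $z\in\mathbb R^p$, put $\zeta_v=z_v$ for observed $v$ and $\zeta_h=1$ for hidden $h$. Give each edge $i\to j$ of the hidden-variable model the coefficient $\zeta_i\zeta_j$. Let $n_{ij}$ count the hidden paths from $i$ to $j$, and give $v$ the private variance $1-z_v^2\sum_hn_{hv}^2$. For distinct observed $u,v$, the generating representation at this parameter has

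$$B_{uv}=z_uz_vn_{uv},\qquad \Omega_{uv}=z_uz_v\sum_hn_{hu}n_{hv},\qquad \Omega_{vv}=1.$$

Call its covariance $\Sigma(z)$, and put

$$\alpha_{uv}=n_{uv}+n_{vu}+\sum_hn_{hu}n_{hv}.$$

This number is positive when $u$ and $v$ are adjacent in $G^*$, and zero otherwise.

Any representation $(B,\Omega)=(0,I)+O(\|z\|^2)$ has covariance

$$\Omega+B+B^T+O(\|z\|^4).\tag{7}$$

In particular, $\Sigma(z)$ has diagonal entries $1+O(\|z\|^4)$ and off-diagonal entries $z_uz_v\alpha_{uv}+O(\|z\|^4)$.

Let $H$ be bow-free with $\Sigma^*\in\mathcal M_H$. By Lemma S4, for small $z$ the pair $(B^H(\Sigma(z)),\Omega^H(\Sigma(z)))$ is a representation of $\Sigma(z)$ supported in $H$. It equals $(0,I)+O(\|z\|^2)$. Let $\beta_{uv}(z)$ be its coordinate on the edge between $u$ and $v$, or zero if $H$ has no such edge. Applying (7) to it gives

$$\beta_{uv}(z)=z_uz_v\alpha_{uv}+O(\|z\|^4),\qquad \Omega^H_{vv}(\Sigma(z))=1+O(\|z\|^4).\tag{8}$$

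*Proof of (i).* Uniqueness follows from $\Sigma^*\in\mathcal U_H$. If $u$ and $v$ are adjacent in $G^*$, then (8) shows that $\beta_{uv}$ is not identically zero, so they are adjacent in $H$.

*Proof of (ii).* Let $J$ be diagonal with entries $1$ on one block and $-1$ on the other, so that $J\Sigma^*J=\Sigma^*$. If $(B,\Omega)$ is a bow-free representation, then $(JBJ,J\Omega J)$ is another with the same graph. By (i) the two are equal, so $B$ and $\Omega$ are block diagonal.

*Proof of (iii).* The representation $\theta^*$ is bow-free with graph $G^*$. By (i) it is a sparsest bow-free representation, and the graph $H$ of any other has the same skeleton.

Fix such a graph $H$, a set $S$ and distinct $x,y\notin S$. We claim that $H$ has an open walk from $x$ to $y$ given $S$ exactly when the partial covariance

$$\sigma_{xy\cdot S}=\Sigma_{xy}-\Sigma_{xS}\Sigma_{SS}^{-1}\Sigma_{Sy},$$

evaluated at $\Sigma(z)$, is not identically zero near $z=0$. This condition does not depend on $H$, and $G^*$ is one of the graphs in question. The claim therefore proves Markov equivalence.

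Use the representation of $\Sigma(z)$ on $H$, and write $\omega_v$ for its error variances. Expanding $(I-B)^{-1}$ gives the trek rule

$$\Sigma(z)=\operatorname{diag}(\omega)+M,$$

where $M_{uv}$ sums the weights of the treks from $u$ to $v$ with at least one edge. The weight of a trek is the product of its edge coordinates, times $\omega_w$ for the position $w$, if any, at which the trek has no arrowhead. For small $z$, the Neumann series for $\Sigma_{SS}^{-1}$ gives

$$\sigma_{xy\cdot S}=M_{xy}+\sum_{j\ge1}(-1)^j\sum_{v_1,\dots,v_j\in S}\frac{M_{xv_1}M_{v_1v_2}\cdots M_{v_jy}}{\omega_{v_1}\cdots\omega_{v_j}}.$$

After expansion into treks, this is an absolutely convergent sum over walks from $x$ to $y$ that are cut into treks at interior positions in $S$.

Fix a walk. Each of its colliders must be cut, and so must lie in $S$. A noncollider at $w\in S$ may be cut or left uncut. If $i\in\{1,2\}$ of its two incident edges have tails there, it contributes $\omega_w^{i-1}$ when uncut and $-\omega_w^{i}/\omega_w$ when cut. These contributions cancel. Only open walks remain:

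$$\sigma_{xy\cdot S}=\sum_{\pi\text{ open}}(-1)^{s(\pi)}\,\omega_\pi\prod_{\{u,v\}\in\pi}\beta_{uv}(z).\tag{9}$$

Here $s(\pi)$ counts the visits of $\pi$ to $S$, edges are counted with multiplicity, and $\omega_\pi$ has at most one factor $\omega_w^{\pm1}$ for each position. If there is no open walk, (9) is zero.

Otherwise let $l$ be the least length of an open walk, and replace $z$ by $tz$. By (8), the right side of (9) is $t^{2l}g(z)+O(t^{2l+2})$ as $t\to0$, where

$$g(z)=\sum_{\substack{\pi\text{ open}\\ \text{of length }l}}(-1)^{s(\pi)}\Big(\prod_{\{u,v\}\in\pi}\alpha_{uv}\Big)\,z_xz_y\prod_{w\text{ interior to }\pi}z_w^2.$$

Every product of the $\alpha_{uv}$ is positive, because $H$ has the skeleton of $G^*$. The monomial of $\pi$ has total degree $2s(\pi)$ in the variables $z_w$ with $w\in S$. Walks with the same monomial therefore have the same sign, and $g$ is a nonzero polynomial. This proves the claim. ∎

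### S7. Proof of Corollary 8

*(i)* A representation that is sparsest within $\mathcal K$ has no more edges than the one constructed in the relevant proof. By Theorem 2(iii), or by Theorem 3(iii) for large $k$, it gives a child to a variable that is isolated in the generating graph. In the case of Theorem 6(ii), it has fewer than 16 edges. In each case its graph is outside the generating Markov class, and the quoted Theorem 9(ii) applies.

*(ii)* The difference $\ell_{S_n}(\Sigma)-\ell_{S_n}(S_n)$ equals $\frac12\sum_i(\mu_i-1-\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $\Sigma^{-1}S_n$. Let $R_n(H)\ge0$ be its infimum over $\mathcal M_H$. If $\Sigma^*\in\mathcal M_H$, then $R_n(H)=O_p(1/n)=o_p(\lambda_n)$.

If $\Sigma^*\notin\mathcal M_H$, then Lemma S4 and (6) show that a neighborhood of $\Sigma^*$ is disjoint from $\mathcal M_H$. Since $S_n\to\Sigma^*$ almost surely, the difference can tend to zero only along covariances that tend to $\Sigma^*$. Thus $\liminf_nR_n(H)>0$ almost surely.

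There are finitely many graphs. With probability tending to one, $\widehat H_n$ therefore has the fewest edges among the bow-free graphs whose models contain $\Sigma^*$. It is then the graph of a sparsest bow-free representation, and Theorem 7(iii) applies. ∎
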